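# ALGEBRAIC DEGREE AND GALOIS GROUP OF SPARSITY-CONSTRAINED RIDGE ESTIMATES IN GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precision matrix fitted with a Frobenius penalty is given by one eigendecomposition. A precision matrix fitted without a penalty on a chordal graph is a rational function of the data. This paper asks whether a closed form survives when the penalty and a zero pattern are imposed together. For every positive penalty and every connected, non-complete graph on $n$ vertices, the stationarity equations with generic data have at least $(n-1)2^n$ complex solutions, and their Galois group is the full symmetric group. Hence no diagonal or edge entry of the estimate has a formula built from radicals and roots of polynomials of smaller degree. The bound is attained by the complete graph with one edge removed. The number of solutions is determined exactly for every forest.

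## References Cited

[1] D. Phan, M. Menickelly, J. R. Kalagnanam, T. Ide, "Learning sparsity-constrained Gaussian graphical models in anomaly detection," US Patent 11,216,743 B2, 2022.

[2] D. M. Witten, R. Tibshirani, "Covariance-regularized regression and classification for high dimensional problems," J. R. Stat. Soc. B 71, 2009.

[3] W. N. van Wieringen, C. F. W. Peeters, "Ridge estimation of inverse covariance matrices from high-dimensional data," arXiv:1403.0904.

[4] S. L. Lauritzen, *Graphical Models*, 1996, Chapter 5.

[5] B. Sturmfels, C. Uhler, "Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry," arXiv:0906.3529.

[6] C. Améndola, R. A. Dinu, M. Michałek, M. Vodička, "On the maximum likelihood degree for Gaussian graphical models," arXiv:2410.07007.

[7] C. Bajaj, "The algebraic degree of geometric optimization problems," Discrete Comput. Geom. 3, 1988.

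[8] M. J. Bannister, W. E. Devanny, D. Eppstein, M. T. Goodrich, "The Galois complexity of graph drawing," J. Graph Algorithms Appl. 19, 2015.

[9] J. Harris, "Galois groups of enumerative problems," Duke Math. J. 46, 1979.

[10] A. Dimca, *Singularities and Topology of Hypersurfaces*, 1992, Chapter 4.

[11] J.-P. Serre, *Topics in Galois Theory*, 1992, Chapter 3.

## BACKGROUND

This paper concerns the estimator with which Phan, Menickelly, Kalagnanam and Ide [1] learn dependency graphs for sensor networks. Given a sample covariance $S$, a penalty $\lambda>0$ and a budget $\kappa$ of nonzero entries, they solve

$$
\min_{X\succ0}\ f(X)=\operatorname{tr}(SX)-\log\det X+\frac{\lambda}{2}\|X\|_F^2
\qquad\text{s.t. }\|X\|_0\le\kappa. \tag{1}
$$

Their algorithm alternates between selecting a support and taking approximate Newton steps on it.

Each ingredient of (1), taken alone, has an exact solution in important cases. Without the sparsity constraint, the minimizer is obtained from the eigendecomposition of $S$ [2, 3]. Without the penalty, the minimizer on a tree or any other chordal support is rational in $S$ [4]. It is therefore natural to ask on which supports the Newton steps of [1] could be replaced by a formula.

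The closest earlier work treats $\lambda=0$. There the number of complex critical points is the maximum likelihood degree, which equals one exactly for chordal graphs [5, 6]. Neither the degree nor the Galois group of the penalized problem appears to have been studied. The use of Galois groups to exclude exact solutions of optimization problems goes back at least to [7], and a model of computation with roots of bounded degree is used in [8].

## BRIEF SUMMARY

Let $d(G)$ be the number of complex critical points of $f$ on the support graph $G$, for generic $S$ and any $\lambda>0$.

Theorem 1 gives $d(G)$ for every forest. For connected, non-complete $G$, Theorem 2 gives the sharp bound $d(G)\ge(n-1)2^n$, and Theorem 3, the main result, shows that the Galois group is the symmetric group on all $d(G)$ solutions. Theorems 4 and 5 draw the consequences for closed forms, first on a fixed support and then for the global minimizer of (1).

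For example, with ten sensors and a complete graph, the estimate needs square roots and the roots of a polynomial of degree 10. If one edge is forbidden, an equation of degree at least 9,216 is unavoidable. On a path, where the unpenalized estimate is rational, the required degree is 349,184.

## DETAILED DESCRIPTION

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. Let $L=L_G$ be the space of complex symmetric matrices whose off-diagonal entries vanish outside $E$. Let $U\subset L$ be its invertible elements, and let $\pi$ be the coordinate projection onto $L$. The form $\langle A,B\rangle=\operatorname{tr}(AB)$ is bilinear, and $M_P$ is the principal submatrix of $M$ on $P$. "Generic" means outside a proper algebraic subset.

### Stationarity Equations on a Fixed Graph

By strict convexity and coercivity, $f$ has a unique minimizer $\hat X_G(S)$ among the real positive definite matrices in $L$. Every local minimizer of (1) has this form, with $G$ its own support. It satisfies $\pi(X^{-1})-\lambda X=\pi(S)$.

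Rescaling $X$ and $S$ reduces to $\lambda=1$, and only $\pi(S)$ matters. The system to be studied is thus

$$
F(X)=S,\qquad F=F_G:U\to L,\quad F(X)=\pi(X^{-1})-X. \tag{2}
$$

The transfer-learning variant in [1] centers the penalty at a reference matrix. This only translates $S$, so it has the same degree and Galois group.

The differential

$$
dF_X(\Delta)=-\pi(X^{-1}\Delta X^{-1})-\Delta \tag{3}
$$

is self-adjoint. A solution is *regular* if $dF_X$ is invertible. At $X=\operatorname{diag}(x)$, the differential multiplies entry $(j,k)$ by $-(1+1/(x_jx_k))$. Hence $F$ is dominant, and $d(G)$ is its degree.

For generic $S$, all solutions avoid any given proper subvariety of $U$. For arbitrary $S$, at most $d(G)$ solutions are regular. The diagonal of $XX^{-1}=I$ shows that every solution satisfies

$$
\sum_j X_{ij}(S_{ij}+X_{ij})=1\qquad(i\in V). \tag{4}
$$

The two roots of the scalar equation $1/x-x=s$ are exchanged by $x\mapsto-1/x$, which is called a *flip*. Suppose a symmetric matrix $T$ has distinct eigenvalues $\mu_a$ and spectral projections $\Pi_a$. The solutions of $X^{-1}-X=T$ commute with $T$, so they are

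$$
X=\sum_a\xi_a\Pi_a,\qquad 1/\xi_a-\xi_a=\mu_a. \tag{5}
$$

This is the formula of [2, 3], and it gives $d(K_n)=2^n$.

### Behavior of Solutions at Infinity

Later arguments specialize $S$. The first lemma ensures that no solution is lost in the process.

**Lemma 1.** Let $J$ consist of the edges of a forest in $G$ and at most one diagonal position. Let $D\subset L$ be obtained by fixing the entries in $J$ at given constants. Then $F$ is proper, with finite fibers, over a neighborhood of a generic point of $D$.

**Proof 1.** Take a projective compactification $\bar U$ of $U$ and close the graph of $F$ in $\bar U\times L$. The added boundary projects onto a closed subset of $L$. Over its complement $F$ is proper, and the fibers there are finite because $U$ is affine.

Suppose this closed subset contains $D$. Let $k$ be an algebraic closure of the function field of $D$. The boundary has a $k$-point above the generic point of $D$. A curve through that point, not contained in the boundary, gives an invertible matrix $X(t)$ over $k((t))$, with pattern $G$, such that:

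- $S(t)=F(X(t))$ has entries in $k[[t]]$;
- $S(0)$ has the given constants on $J$ and independent indeterminates $s_\alpha$ at the other positions;
- either $X(t)$ has a pole, or $\det X(0)=0$.

Put $p=\langle S,X\rangle+\frac12\langle X,X\rangle$. For any derivation $\partial$, equation (2) gives $\partial\det X/\det X=\langle S+X,\partial X\rangle$. Therefore

$$
\langle X,\partial S\rangle=\partial p-\frac{\partial\det X}{\det X}. \tag{6}
$$

This is applied to $\theta=t\,d/dt$ and to the derivations $\partial/\partial s_\alpha$, extended to $k$ and acting coefficientwise. For each of them the last term has no pole.

Suppose $X=t^{-r}X_*+\cdots$ with $r\ge1$ and $X_*\ne0$. Since $\theta S=O(t)$, equation (6) shows that $\theta p$, and hence $p$, has order at least $1-r$. For $\partial=\partial/\partial s_\alpha$, the coefficient of $t^{-r}$ in (6) then gives $(X_*)_\alpha=0$. Thus $X_*$ is supported on $J$.

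By (4), the squares of the entries in each row of $X_*$ sum to zero. But a nonzero matrix supported on $J$ has a row with exactly one nonzero entry, because a forest with an edge has at least two leaves. This is a contradiction.

Hence $X$ has no pole. Now (6) gives $\theta\det X/\det X=O(t)$, so $\det X(0)\neq0$, which is again a contradiction. ∎

### Degree of a Forest

**Lemma 2.** Let $M$ be symmetric and $b\in\mathbb C^n$. Define $\Phi(u)_i=(Mu)_i+b_i/u_i$, omitting the last term when $b_i=0$. For generic $s$, the number of solutions of $\Phi(u)=s$ equals the number of sets $P\supseteq\{i:b_i=0\}$ with $\det M_P\ne0$. The empty determinant is 1.

**Proof 2.** For small $t\ne0$, the vector $s/t$ is also generic. After rescaling $u$, the system $\Phi(u)=s/t$ becomes

$$
u_i(Mu-s)_i=-t^2b_i\quad(b_i\ne0),\qquad (Mu-s)_i=0\quad(b_i=0).
$$

Its solutions stay bounded as $t\to0$. Otherwise, take a sequence with $\|u\|\to\infty$ and $u/\|u\|\to w$. Then $(Mu-s)_j\to0$ on $\operatorname{supp}w$, and $u_j\to0$ on $\operatorname{supp}Mw$. Every $v$ with $\operatorname{supp}v\subseteq\operatorname{supp}w$ and $\operatorname{supp}Mv\subseteq\operatorname{supp}Mw$ therefore satisfies

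$$
v^Ts=(Mv)^Tu-v^T(Mu-s)\to0.
$$

These $v$ form one of finitely many nonzero subspaces, and a generic $s$ annihilates none of those.

For a solution at $t=0$, let $P=\{i:(Mu-s)_i=0\}$. Then $u$ is supported on $P$ and $M_Pu_P=s_P$, so genericity forces $\det M_P\ne0$. Conversely, each set in the statement gives one solution, with $u_i\ne0$ on $P$ and $(Mu-s)_i\neq0$ off $P$. Its Jacobian is invertible, so it continues uniquely to small $t$. ∎

For $A\subseteq E$, let $M_A$ be the identity plus the adjacency matrix of $(V,A)$. Let $\ell(A)$ be the set of vertices of degree one in $(V,A)$.

**Theorem 1.** If $G$ is a forest, then

$$
d(G)=\sum_{A\subseteq E}2^{|A|}\;\#\{P:\ \ell(A)\subseteq P\subseteq V,\ \det (M_A)_P\ne0\}. \tag{7}
$$

For generic diagonal $S$, all solutions are regular, and the term indexed by $A$ counts those with edge support $A$.

**Proof 3.** Write $W=X^{-1}$ and $u_i=W_{ii}$. For an edge $e=ij$, put $c_e=W_{ij}$ and $D_e=u_iu_j-c_e^2$. The formulas for decomposable models [4] give the rational identities

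$$
X_e=-\frac{c_e}{D_e},\qquad
X_{ii}=\frac1{u_i}\Big(1+\sum_{e\ni i}\frac{c_e^2}{D_e}\Big),\qquad
\det X=\frac{\prod_iu_i^{\deg(i)-1}}{\prod_eD_e}. \tag{8}
$$

Thus $(u,c)$ are coordinates on the part of $U$ where all $u_i$ and $D_e$ are nonzero, and every such $(u,c)$ occurs. The identity $X_eD_e=-c_e$ holds on all of $U$.

Let $X$ solve (2) with $S=\operatorname{diag}(s)$, and let $A$ be its edge support. Then $c_e=X_e$ on every edge, so

$$
c_e=0\quad(e\notin A),\qquad c_e^2=u_iu_j+1\quad(e=ij\in A). \tag{9}
$$

Since $X_{ii}=u_i-s_i$, equation (4) becomes $u_i(M_Au-s)_i=1-\deg_A(i)$. If $i$ has a single neighbor $j$ in $A$, then $(XW)_{ij}=0$ gives $X_{ii}+u_j=0$. Together these say that $\Phi_A(u)=s$, where $\Phi_A$ is the map of Lemma 2 with $M=M_A$ and $b_i=\deg_A(i)-1$.

For generic $s$, every solution of $\Phi_A(u)=s$ is simple, and it has $u_i\ne0$ and $u_iu_j\ne-1$ throughout. By (8), each of the $2^{|A|}$ sign choices in (9) gives a solution of (2). Near it, the edge equations $c_e(1+1/D_e)=0$ agree with (9) up to nonvanishing factors. They determine $c$ holomorphically from $u$ and leave the system $\Phi_A(u)=s$. Hence the solution is regular.

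By Lemma 1 with $J=E$, this fiber has exactly $d(G)$ points. Lemma 2 now gives (7). ∎

**Remark 1.** For a star, each one-edge set contributes zero to (7) and every other set contributes $2^n$. The degree is $2^n(2^{n-1}-n+1)$.

For a path, the minor on a run of $k$ consecutive vertices vanishes exactly when $k\equiv2\pmod 3$. Admissible runs have generating function $r=(z+z^3)/(1-z^3)$. Admissible subsets containing both ends of a path therefore have generating function $q=r/(1-rz/(1-z))$. Splitting $A$ into components gives degree $2^na_n$, where

$$
\sum_{n\ge0} a_nz^n=\frac1{1-(q+z)/2}=\frac{1-z-z^2-z^3}{1-2z-z^3+z^4}.
$$

For $n=1,\dots,7$, the degrees are $2,4,16,64,256,1088,4608$.

### Degree of a General Graph

A connected, non-complete graph contains an induced three-vertex path. Its vertices can be ordered so that the first three induce such a path and each later vertex has an earlier neighbor. In this *growth order*, every initial segment of length at least three is connected and non-complete.

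**Theorem 2.** If $G$ is connected and not complete, then $d(G)\ge(n-1)2^n$. Equality holds for $K_n$ with one edge removed, for every $n\ge3$.

**Proof 4.** *Lower bound.* A generic diagonal $S$ has $2^n$ regular diagonal solutions. By Theorem 1, each induced three-vertex path has eight regular solutions that use both of its edges. Extend each of them by scalar solutions $x_j$ at the other vertices. This gives $8\cdot2^{n-3}=2^n$ solutions on $G$.

At such a block-diagonal matrix, (3) acts separately on each pair of blocks. Between the path and an outside vertex $j$, it acts as $-(I+Z/x_j)$, where $Z$ is a principal submatrix of the inverse of the path block. On outside vertices $j,k$, it acts as $-(1+1/(x_jx_k))$. These maps are generically invertible, so the solutions are regular.

Every vertex of a connected, non-complete graph lies on an induced three-vertex path. Indeed, it either has a vertex at distance two or is adjacent to both ends of a non-edge. Applying this along a growth order gives at least $n-2$ distinct such paths, which proves the bound.

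*Equality.* Remove the edge $12$ and fix a generic $S\in L$. Put $H=e_1e_2^T+e_2e_1^T$ and $T(t)=S+tH$. The solutions of (2) correspond to pairs $(t,X)$ with $X^{-1}-X=T(t)$ and $X_{12}=0$. At each of them, the eigenvalues $\mu_a$ of $T(t)$ are distinct and $\mu_a^2\ne-4$, because this holds for generic $X\in U$.

By (5), $2X_{12}=\sum_a\xi_a\mu_a'(t)$. Hence $d(G)$ is at most the number of finite zeros, with multiplicity, of the rational function

$$
Q(t)=\prod_{\xi}\ \sum_a\xi_a\mu_a'(t),
$$

where the product runs over all $2^n$ choices of roots.

As $t\to\infty$, two eigenvalues are $\pm t+O(1)$, with derivatives $\pm1+O(t^{-2})$. The others converge to the distinct eigenvalues of $S_{\{3,\dots,n\}}$, with derivatives $O(t^{-2})$. The four choices of roots for the two large eigenvalues give factors asymptotic to $-2t$, $-t$, $-t$ and $2/t$. Thus $Q$ grows exactly like $t^{2^{n-1}}$. These asymptotics also show that the discriminant $\delta(t)$ of $T(t)$ has degree $4n-6$.

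The zeros of $\delta$ are simple. To see this, note that for $n\ge3$ the group $SO(n,\mathbb C)$ is connected and has no nontrivial characters. Any factor of the discriminant on symmetric matrices is therefore conjugation invariant, and so is a polynomial in the characteristic coefficients. In those coefficients the discriminant is irreducible. It thus defines a reduced hypersurface, which a generic line in the direction $H$ meets transversally.

Finite poles of $Q$ occur only at zeros $t_0$ of $\delta$. There exactly two eigenvalues collide, as $\mu_0\pm c\sqrt{t-t_0}+\cdots$. Generically $\mu_0^2\ne-4$, since adding a multiple of $I$ to $S$ shifts $\mu_0$. Half of the factors use the same holomorphic branch $\xi(\mu)$ for both eigenvalues and remain bounded. The others are $O(|t-t_0|^{-1/2})$. Each pole thus has order at most $2^{n-2}$, and

$$
d(G)\le(4n-6)2^{n-2}+2^{n-1}=(n-1)2^n.\qquad∎
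$$

### Monodromy Analysis

Let $L^\circ$ be the largest Zariski-open set over which $F$ is a finite unramified covering, and let $\Gamma(G)$ be its monodromy group. This group is transitive because $U$ is irreducible. It equals the Galois group of (2) over $\mathbb C(S)$ [9]. As in [9], a transposition will be obtained from a simple branch point.

On a fiber over $L^\circ$, write $X\sim Y$ if $X=Y$ or the transposition $(X\,Y)$ belongs to $\Gamma(G)$. This is an equivalence relation preserved by continuation. The group is the full symmetric group exactly when there is one class.

The relation extends to any two regular solutions with the same $S$, by continuing both over a small ball, whose intersection with $L^\circ$ is connected. The extended relation is locally constant. Zariski-open subsets of irreducible varieties are connected, so the following principle holds.

**(C)** In an irreducible algebraic family of pairs $(X,Y)$ with $F(X)=F(Y)$, either all regular pairs are equivalent or none is.

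Call a vertex $i$ *good* if regular diagonal matrices that differ by a flip at $i$ are equivalent.

**Lemma 3.** If $G$ is connected and has a good vertex, then $\Gamma(G)$ is the full symmetric group.

**Proof 5.** *Step 1: every vertex is good.* Let $j$ be good and let $jk$ be an edge. Let $x'$ be the vector $x$ flipped at $j$, and let $R$ be a complex rotation in the coordinates $j,k$. The pairs

$$
X=R\operatorname{diag}(x)R^T,\qquad Y=R\operatorname{diag}(x')R^T \tag{10}
$$

form an irreducible family in $U\times U$ with $F(X)=F(Y)$. The identity rotation gives flips at $j$, and a quarter turn gives flips at $k$. By (C), $k$ is good. Connectedness of $G$ finishes this step.

*Step 2: a distinguished class over a disc.* Consider the line $S(z)=\operatorname{diag}(1,\dots,n)+zI$ and a large closed disc $K=\{S(z):|z|\le\rho\}$. Let $C$ be the compact set of diagonal solutions over $K$.

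On $C$ one has $x_jx_k\ne-1$ for $j\ne k$, because the diagonal entries of $S(z)$ are distinct. Apply the implicit function theorem to the off-diagonal equations. It shows that solutions near $C$ with diagonal data are diagonal. Thus $C$ is relatively open in $F^{-1}(K)$.

Choose a relatively compact neighborhood $\mathcal N$ of $C$ in $U$ whose closure meets $F^{-1}(K)$ only in $C$. Choose a connected neighborhood $\mathcal V$ of $K$ that misses $F(\partial\mathcal N)$. Then $F:\mathcal N\cap F^{-1}(\mathcal V)\to\mathcal V$ is proper. Its fiber over $S(0)$ consists of $2^n$ regular diagonal solutions, which are all equivalent by Step 1. Since $\mathcal V\cap L^\circ$ is connected, the solutions in $\mathcal N$ over each of its points lie in one class.

*Step 3: extension along a generic line.* Let $\tilde S(z)=S_0+zS_1$ be a generic line with coefficients close to those of $S(z)$. If $\rho$ was chosen large enough, then for $|z|\ge\rho$ the map

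$$
X\mapsto-\tilde S(z)+\pi(X^{-1})
$$

is a contraction of the unit ball about $-\tilde S(z)$, uniformly over such lines. Its fixed point $X_\infty(z)$ is a single-valued continuous solution. On the original line it is diagonal. For a sufficiently close line, therefore, $\tilde S(z)\in\mathcal V$ when $|z|\le\rho$, and $X_\infty(z)\in\mathcal N$ when $|z|=\rho$.

Select the class from Step 2 for $|z|\le\rho$, and the class of $X_\infty(z)$ for $|z|\ge\rho$. The choices agree on the circle. They define a class invariant under all monodromy along the line.

By Zariski's theorem, loops in a generic line generate the fundamental group of $L^\circ$ [10]. The monodromy along the line is therefore transitive, so the invariant class is the whole fiber. ∎

To find a good vertex, fix $i$ with nonempty neighbor set $N$, and put $G'=G-i$. For generic $Y\in L_{G'}$, define

$$
Z(Y)=(Y^{-1})_N,\qquad \Psi(Y)=Z(Y)-Z(Y)^{-1}.
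$$

**Lemma 4.** If $\Psi$ is injective on the generic fiber of $F_{G'}$, then $i$ is good.

**Proof 6.** Write

$$
S=\begin{pmatrix}a&\sigma^T\\ \sigma&S'\end{pmatrix},\qquad
X=\begin{pmatrix}x&y^T\\ y&Y\end{pmatrix},
$$

where $\sigma$ and $y$ are supported on $N$ and are identified with vectors in $\mathbb C^N$. Put $x_0=\sqrt{-1}$ and $a_0=-2x_0$, so that $x_0$ is the double root of $1/x-x=a_0$.

Take $S^*=a_0\oplus S'$ with $S'$ generic. By Lemma 1, applied to row $i$, $F$ is a finite branched covering near $S^*$. The points of its fiber are of two kinds.

*Case 1: points $x_0\oplus Y_0$ with $F_{G'}(Y_0)=S'$.* Solutions of (2) are critical points of $h=\log\det X-\frac12\langle X,X\rangle-\langle S,X\rangle$. With $h'$ the corresponding function for $G'$,

$$
h=\log x-\tfrac12x^2-ax+h'(Y)-y^T\big(I+Z(Y)/x\big)y-2\sigma^Ty+O(\|y\|^4).
$$

By genericity, $Y_0$ is regular, and both $Z=Z(Y_0)$ and $x_0I+Z$ are invertible. The variables $y$ and $Y$ can therefore be eliminated. Their contribution depending on $x$ is $\sigma^T(I+Z/x)^{-1}\sigma+O(\|\sigma\|^4)$. The remaining equation is

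$$
a=1/x-x+\sigma^TZ(xI+Z)^{-2}\sigma+O(\|\sigma\|^4).
$$

The function $1/x-x$ has a nondegenerate critical point at $x_0$. So $F$ is locally a double covering, branched along a smooth hypersurface $B(Y_0)$. Using $x_0^2=-1$, this hypersurface has the equation

$$
a=a_0+\sigma^T\big(\Psi(Y_0)-a_0I\big)^{-1}\sigma+O(\|\sigma\|^4). \tag{11}
$$

By hypothesis, these hypersurfaces are distinct for distinct $Y_0$. Each has normal vector $e_ie_i^T$ at $S^*$.

*Case 2: any other point $X^*$.* Suppose a local component of the ramification locus through $X^*$ maps onto some $B(Y_0)$. The map is finite, so on a dense subset of that component the image of $dF$ is exactly the tangent hyperplane to $B(Y_0)$. Since $dF$ is self-adjoint, it annihilates the normal vector there.

Passing to the limit gives $dF_{X^*}(e_ie_i^T)=0$. With $w=(X^*)^{-1}e_i$, equation (3) reads $\pi(ww^T)=-e_ie_i^T$. Its diagonal entries force $w_j=0$ for $j\ne i$. Hence $X^*$ is block diagonal and belongs to Case 1, a contradiction.

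A small loop around a general point of $B(Y_0)$ therefore exchanges the two solutions near $x_0\oplus Y_0$ and fixes all others. At $\sigma=0$, these two solutions are $x\oplus Y_0$ and $(-1/x)\oplus Y_0$. By (C), all regular pairs of this form are equivalent, including the diagonal ones. ∎

**Theorem 3.** If $G$ is connected and not complete, then $\Gamma(G)$ is the symmetric group on $d(G)$ letters.

**Proof 7.** The proof is by induction on $n$. Let $i$ be the last vertex in a growth order, chosen to be an endpoint when $n=3$. By Lemmas 3 and 4, it suffices to show that $\Psi$ is injective on the generic fiber of $F_{G'}$.

*Base case.* Here $G'$ is an edge and $N$ is one of its vertices. By (5), the four solutions give the scalars

$$
Z=\tau/\xi_1+(1-\tau)/\xi_2,
$$

where $\tau$ is a diagonal entry of $\Pi_1$ and varies independently of the eigenvalues. Two values $Z,\tilde Z$ give the same $\Psi$ only if $Z=\tilde Z$ or $Z\tilde Z=-1$. For generic eigenvalues and different choices of roots, $Z$ and $\tilde Z$ are distinct nonconstant affine functions of $\tau$. Neither equality holds identically.

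*Inductive step.* Now $G'$ is connected and non-complete, so $\Gamma(G')$ is doubly transitive. Equality of $\Psi$ is preserved by continuation. Hence $\Psi$ is either injective or constant on the generic fiber. Suppose it is constant. By continuity, it then agrees on any two regular solutions with the same data, wherever it is defined.

If $N\ne V(G')$, choose an edge $jk$ of $G'$ with $j\in N$ and $k\notin N$. For a generic pair (10) on $G'$, both matrices $Z$ are diagonal, and their $(j,j)$ entries are as in the base case. The two values of $\Psi$ differ, a contradiction.

If $N=V(G')$, then all solutions $Y$ in a generic fiber share the matrix $T=Y^{-1}-Y$, which has distinct eigenvalues. By (5), there are at most $2^{n-1}$ such $Y$. But Theorem 2 gives $d(G')\ge(n-2)2^{n-1}$ with $n\ge4$, again a contradiction. ∎

### Closed Forms for the $l_0$ Sparse Model

A quantity has a *closed form of order $m$* over a field if it lies in a finite tower of extensions in which each step adjoins either a radical of any index or a root of a polynomial of degree at most $m$. This permits any finite sequence of arithmetic operations, matrix inversions and eigendecompositions of size at most $m$. By (5), the estimate on a complete graph has a closed form of order $n$. The estimate on a disconnected graph splits over its components.

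**Theorem 4.** Let $\lambda>0$, and let $G$ be connected and not complete. Each diagonal or edge entry of $\hat X_G(S)$ has a closed form of order $m$ over $\mathbb C(S)$ if and only if $m\ge d(G)$. If $\lambda$ is rational, the same holds over $\mathbb Q$ for a dense set of rational matrices $S$.

**Proof 8.** Put $d=d(G)$, so $d\ge16$. In a generic pair (10), the $(j,j)$ entries differ, as do the $(j,k)$ entries. The chosen entry is thus not constant on the generic fiber. By Theorem 3, it takes $d$ distinct values there, and its minimal polynomial has degree $d$ and Galois group $S_d$. In particular, order $d$ suffices.

Consider a tower of order $m<d$, with each step enlarged to a splitting field. Each step replaces the Galois group of this polynomial by a normal subgroup, with a quotient that is solvable or has order at most $m!<d!/2$. Every nontrivial normal subgroup of $S_d$ or $A_d$ contains $A_d$. The group therefore contains $A_d$ at every step, and no root lies in the tower.

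For rational $\lambda$, the Galois group over $\mathbb Q(S)$ contains the group over $\mathbb C(S)$, so it is also $S_d$. By Hilbert's irreducibility theorem, the rational specializations that preserve the Galois group are dense in the real parameter space [11]. The same argument applies to each of them. ∎

**Theorem 5.** Let $\lambda>0$ be rational, and let $k=\lfloor(\kappa-n)/2\rfloor$ be the number of edges allowed in (1). Assume $2\le k<\binom n2$, and put $r=\min(n,k+1)$. There is a nonempty open set of positive definite $S$ on which (1) has a unique global minimizer, and for a dense set of rational $S$ in it, this minimizer has no closed form over $\mathbb Q$ of order less than $(r-1)2^r$.

**Proof 9.** Choose $G$ with exactly $k$ edges, consisting of a connected, non-complete graph on $r$ vertices and $n-r$ isolated vertices. Choose $X_0\succ0$ with support exactly $G$, small enough that $S_0=X_0^{-1}-\lambda X_0\succ0$.

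For $S=S_0$, the matrix $X_0$ is the unique unconstrained minimizer of $f$. Every other graph with at most $k$ edges omits an edge of $G$, so its optimal value is strictly larger. The optimal value on each graph is finite and concave in $S$, and hence continuous. Thus $\hat X_G(S)$ is the unique global minimizer of (1) for all $S$ near $S_0$. Theorems 2 and 4 apply to its block of size $r$. ∎

**Remark 2.** The range of $k$ cannot be enlarged. For $k\le1$, the support is a disjoint union of cliques, and for $k\ge\binom n2$ the constraint is vacuous. Formula (5) applies in both cases.

Theorems 4 and 5 concern exact formulas. They place no limit on numerical approximation, which on a fixed support is a convex problem.

**What is proved is:**

1. For every $\lambda>0$, the algebraic degree of the estimate on a forest is given by (7).
2. On every connected, non-complete graph with $n$ vertices, this degree is at least $(n-1)2^n$, with equality when exactly one edge is missing.
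3. On every such graph, the Galois group for generic data is the full symmetric group, and the least order of a closed form for any diagonal or edge entry equals the degree.
4. For rational $\lambda>0$ and every budget that allows at least two edges but not all of them, this obstruction applies to the global minimizer of (1) for a dense set of rational data in a nonempty open region.
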